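# Unrestricted ℓ₁₋₂-minimization can square the noise amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

In compressed sensing, the penalty $\|x\|_1-\alpha\|x\|_2$, $0\le\alpha\le1$, is used in a restricted model, which bounds the residual, and in an unrestricted model, which penalizes the residual with a parameter $\lambda$. This paper determines how much accuracy the unrestricted model can lose. We consider global minimizers and matrices with nonzero columns of norm at most one. Suppose the restricted model recovers every $s$-sparse signal with error at most $R\epsilon$ at every noise level $\epsilon$. Then the unrestricted model, with $\lambda$ selected by a doubling rule that uses $\epsilon$, has error at most $(18R+21\alpha R^2)\epsilon$. For each fixed $s\ge2$ this order is optimal in the worst case, even if $\lambda$ is chosen with knowledge of the signal.

In particular, for $\alpha=1$ and large $R$ we construct a matrix, a unit signal and a noise vector of norm $O(R^{-2})$ for which the restricted model has error $O(1/R)$, while the error of the unrestricted model exceeds a constant for every $\lambda$. A second example shows the same failure, with probability close to one, under Gaussian noise of norm $O(R^{-3/2})$.

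**Keywords:** compressed sensing, ℓ₁₋₂-minimization, noise amplification, parameter selection, lower bound

## 1 Introduction

Compressed sensing recovers an $s$-sparse signal $x_0\in\mathbb R^n$ from $y=Ax_0+e$, where $A\in\mathbb R^{m\times n}$ and $\|e\|_2\le\epsilon$. Finding the sparsest vector that fits the data is NP-hard, and the usual substitute is to minimize the $\ell_1$ norm [1]. For coherent matrices, the difference $\|x\|_1-\|x\|_2$ often does better in experiments [2, 3]. Both penalties belong to the family [4]

$$F(x)=\|x\|_1-\alpha\|x\|_2,\qquad 0\le\alpha\le1 .$$

With noisy data, the restricted model is

$$\min_{x\in\mathbb R^n}F(x)\qquad\text{s.t.}\qquad\|Ax-y\|_2\le\epsilon, \tag{1}$$

and the unrestricted model is

$$\min_{x\in\mathbb R^n}J_\lambda(x),\qquad J_\lambda(x)=F(x)+\frac\lambda2\|Ax-y\|_2^2 . \tag{2}$$

The two models have been analyzed separately. Error bounds for (1) under the restricted isometry property (RIP) are given in [3, 5]. For (2) with $\alpha=1$, Xie [6] proved $\|x^*-x_0\|_2\le C\epsilon$ under an RIP condition, with a constant that depends on $\lambda\epsilon$. The experiments in [6] show a success rate that rises with $\lambda$ and then levels off. Li, Ge and Geng [7] give RIP bounds for an analysis version of (2). Hu, Wang and Yang [8] use a restricted eigenvalue condition, and Ding and Han [9] study the discrepancy principle for $\alpha<1$.

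For $\alpha=0$, Lagrange duality links the two models. Without convexity the link can break. Lorenz and Worliczek [10] give a general variational problem whose constrained solution is not a penalized solution for any parameter, and Zhang and Li [11] show the same for the $\ell_0$ penalty. These results concern equality of the solution sets. They do not tell us whether a well-tuned model (2) is as accurate as model (1), and we know of no earlier answer to this question. The answer decides how far the guarantee of [6] can be extended beyond its RIP hypothesis.

This paper makes three contributions. Assume that the columns of $A$ are nonzero with norm at most one, and that (1) recovers all $s$-sparse signals with error at most $R\epsilon$.

(i) For fixed $s\ge2$ and large $\alpha R$, we construct an example in which every solution of (2), for every $\lambda$, has error at least a constant times $\alpha R^2\epsilon$.

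(ii) We give a rule for $\lambda$ whose error is at most $(18R+21\alpha R^2)\epsilon$, with no further assumption on $A$. Thus every such guarantee for (1) transfers to (2), and the order $R+\alpha R^2$ is sharp.

(iii) We construct an example with Gaussian noise in which the error is at least a constant times $\alpha R^{3/2}\epsilon$ for every $\lambda$, with any prescribed probability below one, provided $s\ge2$ is fixed and $\alpha^2R$ is large.

## 2 Preliminary

We write $\mathbf e_i$ for the standard basis vectors, $\overline Z$ for the complement of an index set $Z$, and $x_Z$ for the vector that agrees with $x$ on $Z$ and vanishes elsewhere. Absolute values of vectors and inequalities between vectors are entrywise. The letters $c,C$ denote positive constants that depend only on $s$ and may change from line to line.

A *solution* always means a global minimizer. We allow $\lambda=\infty$ in (2), meaning that $F$ is minimized subject to $Ax=y$. All matrices have nonzero columns. Hence the homogeneous function $F(x)+\|Ax\|_2$ vanishes only at $0$, and every feasible problem has a solution.

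**Definition 1** *Call $(x_0,y,\epsilon)$ admissible if $x_0$ is $s$-sparse, $\epsilon>0$ and $\|y-Ax_0\|_2\le\epsilon$. The noise amplifications of the two models are*

$$R_s(A)=\sup_{(x_0,y,\epsilon)}\ \sup_{\hat x\text{ solves (1)}}\frac{\|\hat x-x_0\|_2}{\epsilon},$$

$$U_s(A)=\sup_{(x_0,y,\epsilon)}\ \inf_{0<\lambda\le\infty}\ \inf_{x^*\text{ solves (2)}}\frac{\|x^*-x_0\|_2}{\epsilon},$$

*where the outer suprema run over admissible triples.*

The definition favors model (2), which receives the best parameter and the best solution for each signal and each noise vector.

The function $F$ is nonnegative, satisfies $F(tx)=|t|F(x)$, and is invariant under permutations and sign changes. At a nonzero $x\ge0$, its right partial derivatives are $1-\alpha x_i/\|x\|_2\in[0,1]$. Therefore $F$ is nondecreasing in each $|x_i|$, and

$$|F(x)-F(z)|\le\|x-z\|_1 . \tag{3}$$

If $x$ and $g$ have disjoint supports and $\|x\|_2\ge1/2$, then $\|x+g\|_2\le\|x\|_2+\|g\|_2^2$, so

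$$F(x+g)\ge F(x)+\|g\|_1-\|g\|_2^2 . \tag{4}$$

The next lemma collects known facts. It is used only to keep the number of rows in our example small.

**Lemma 1** *For every $l\ge1$ there is a matrix $B$ with $l$ columns, at most $\min\{l,C\log(2l)\}$ rows and column norms in $[1/2,2]$, such that*

*(a) $3\sqrt s\,\|h\|_2\le\frac12\|h\|_1+C\|Bh\|_2$ for all $h$;*

*(b) every $\xi$ can be written as $\xi=Bh$ with $\|h\|_1\le C\|\xi\|_2$.*

**Proof:** If $l$ is bounded in terms of $s$, take the identity. Otherwise let $B$ have $m'$ rows and independent $N(0,1/m')$ entries. There are absolute constants $C_0,D$ for which the following hold with probability tending to one as $m'\to\infty$.

- If $m'\ge C_0j\log(\mathrm el/j)$, then $\frac12\|h\|_2^2\le\|Bh\|_2^2\le\frac32\|h\|_2^2$ for all $j$-sparse $h$ [1, Theorem 9.2].
- If $l\ge2m'$, then every $\xi$ equals $Bh$ for some $h$ with $\|h\|_1\le D\sqrt{m'/\log(\mathrm el/m')}\,\|\xi\|_2$ (see [12] and [1, Theorem 11.19]).

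Take $j=324s$ and $m'=\lceil C_0j\log l\rceil$. For large $l$ we have $m'\le\sqrt l$, which gives (b).

Split $h$ into blocks of $j$ entries in decreasing order of magnitude. The $\ell_2$ norms of all blocks after the first sum to at most $\|h\|_1/\sqrt j$. Hence $\|h\|_2\le\sqrt2\|Bh\|_2+(1+\sqrt3)\|h\|_1/\sqrt j$, which gives (a). $\square$

## 3 Main result

This section constructs an example on which no value of $\lambda$ succeeds.

**Theorem 1** *For every $s\ge2$ there are constants $c_s>0$ and $C_s\ge1$ with the following property. Let $0<\alpha\le1$, $n\ge2s+2$ and $R\ge C_s/\alpha$. Then there is $A\in\mathbb R^{m\times n}$, with $m\le\min\{n-1,C_s\log n\}$ and column norms in $[c_s,1]$, such that*

*(a) $R_s(A)\le R$;*

*(b) there are an $s$-sparse unit vector $x_0$ and data $y$ with $\|y-Ax_0\|_2\le C_s/(\alpha R^2)$ for which every solution $x^*$ of (2), for every $\lambda\in(0,\infty]$, satisfies*

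$$\|x^*-x_0\|_2\ge c_s .$$

The idea is to give a sparse vector $p$ and a distant vector $q$ the same penalty and almost the same measurements, so that a small noise makes $q$ the cheaper fit. The matrix also shrinks, by a factor $\sigma\approx1/R$, a direction $d$ along which $F$ is concave at $p$. Moving a distance $t$ along $d$ lowers $F$ by about $\alpha t^2$.

In model (1), the constraint stops this move at $t\approx\epsilon/\sigma$, and the gain is enough to beat $q$. In model (2), the move costs $\lambda\sigma^2t^2/2$, which has the same order in $t$ as the gain. For small $\lambda$ the solution therefore moves far away. For large $\lambda$ there is no gain, and $q$ wins.

**Proof:** *Step 1. Two vectors with equal penalty.* Put

$$a=\sqrt{s+1},\qquad\Delta=\frac{2-\sqrt2}{a-\alpha},\qquad\tau=1-\frac\Delta a .$$

Since $a\ge\sqrt3$, we have $0<\Delta<5/6$ and $1/2<\tau<1-1/(2a^2)$. Let $S=\{1,\dots,s\}$, $T=\{s+1,\dots,2s+1\}$ and

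$$p=\sqrt2\,\mathbf e_1+\mathbf e_2+\dots+\mathbf e_s,\qquad q=\tau\sum_{j\in T}\mathbf e_j,\qquad v=q-p .$$

Then $\|p\|_2=a$, $\|q\|_2=b:=a-\Delta$, and $F(q)=(a-\Delta)(a-\alpha)=F(p)$. We claim that

$$F(z+v)\ge F(z)+\frac{\alpha}{12a}\min\{1,\|z-p\|_2\}\qquad\text{if }\operatorname{supp}(z)\subseteq S, \tag{5}$$

$$F(z+v)\ge F(z)+\frac1{12a^2}\qquad\text{if }z\text{ is }s\text{-sparse and }\operatorname{supp}(z)\ne S . \tag{6}$$

To prove (5), let $h=z-p$ and $r=\|h\|_2$. Since $\langle p,|h|\rangle\ge r$,

$$\begin{aligned}F(z+v)&=F(q)+\|h\|_1-\alpha\big(\sqrt{b^2+r^2}-b\big),\\ F(z)\le F(p+|h|)&\le F(p)+\|h\|_1-\alpha\big(\sqrt{a^2+2r+r^2}-a\big).\end{aligned}$$

So $F(z+v)-F(z)\ge\alpha(X-Y)$, where $X=\sqrt{a^2+2r+r^2}$ and $Y=\sqrt{b^2+r^2}+\Delta$. We have $Y^2\le a^2+2\Delta r+r^2$. Hence $X^2-Y^2\ge r/3$ and $Y\le X\le a+r$. This gives $X-Y\ge r/(6(a+r))$, and (5) follows.

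To prove (6), we rearrange coordinates, in the spirit of Tran and Webster [13]. Choose $Z\supseteq\operatorname{supp}(z)$ with $|Z|=s$ and $Z\ne S$. Put $u=p+q$ and $h=|z+v|_Z$. Then

$$|z|\le h+u_Z,\qquad|z+v|=h+u_{\overline Z}.$$

Let $\pi$ swap the coordinates in $Z\setminus S$ with those in $S\setminus Z$ in pairs, and fix $j\in Z\setminus S$. Then $\pi h$ is supported in $S$, $\pi u_Z\le p$, and $\pi u_{\overline Z}\ge q+(1-q_j)\mathbf e_j$.

Raise the $j$-th coordinate of $\pi h+q$ from $q_j\le\tau$ to $1$. At least $s$ other coordinates equal $\tau$ along this segment, so the derivative of $F$ is at least $1-(1+s\tau^2)^{-1/2}>1/6$. By monotonicity and (5),

$$F(z+v)\ge F(\pi h+q)+\frac{1-\tau}6\ge F(\pi h+p)+\frac1{12a^2}\ge F(z)+\frac1{12a^2}.$$

*Step 2. A concave direction.* Let $d$ be the unit vector in the direction of $(a-\alpha)\mathbf e_1-(a-\sqrt2\alpha)\mathbf e_2$, and let $\omega(x)=\langle x,d\rangle/\|x\|_2$. Direct computation gives

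$$d_1\ge-d_2>\tfrac18,\qquad d_1+d_2=\alpha\,\omega(p),\qquad\tfrac14<\langle p,d\rangle\le\sqrt2 .$$

Suppose $\|x-p\|_2\le1/4$ and $|t|\le1/4$. The first two coordinates of $x$ and of $x+td$ are then positive, so

$$F(x+td)=F(x)+t\,\ell(x)-\alpha t^2G(x,t), \tag{7}$$

where

$$\ell(x)=\alpha\big(\omega(p)-\omega(x)\big),\qquad G(x,t)=\frac{1-\omega(x)^2}{\|x+td\|_2+\|x\|_2+t\,\omega(x)} .$$

The denominator of $G$ lies in $[2a-1,2a+1]$. The distance from $p$ to the line $\mathbb Rd$ is at least $1$, so the numerator is at least $(3/4)^2/(a+1/4)^2$. Thus, in this region, $G$ is $C$-Lipschitz and

$$G(x,t)\ge c,\qquad|\ell(x)|\le C\alpha\|x-p\|_2 . \tag{8}$$

At $(p,0)$ the denominator is $2a$. At $(p,-1/4)$ it is at most $2a-1/(16a)$, because $\|p-d/4\|_2<a$ and $\omega(p)>1/(4a)$. Hence $G(p,-1/4)\ge G(p,0)+c$. So there is $r_0\in(0,1/300]$, depending only on $s$, such that

$$G(x,-1/4)\ge G(p,t)\qquad\text{whenever }\|x-p\|_2\le r_0,\ |t|\le6r_0 . \tag{9}$$

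*Step 3. The matrix.* We include an integer $M\ge1$, with $n\ge2s+1+M$, for use in Section 4.2. The present theorem needs only $M=1$.

Let $H$ consist of the $M$ indices after $T$, and let $E$ consist of all later indices. Let $K\ge4$ be a large constant depending only on $s$, to be fixed in Step 6. The constants $c,C$ in Steps 3 to 5 do not depend on $K$. Choose $\sigma$ and define $\gamma$ by

$$0<\sigma\sqrt M\le\frac\alpha K,\qquad\gamma=\frac{KM\sigma^2}\alpha\le\frac1K . \tag{10}$$

Put

$$\zeta=\frac1M\sum_{j\in H}\mathbf e_j,\qquad\bar q=\frac q{4\|q\|_1},\qquad k=v+\gamma(\zeta-\bar q).$$

Then $\|k-v\|_1=5\gamma/4$. For $z$ supported in $S$, (3) and (4) give

$$F(z+k)\ge F(z+v)+\gamma-\gamma^2-\gamma/4\ge F(z+v)+\gamma/2 . \tag{11}$$

The first two coordinates of $k$ and $d$ have determinant $d_1-\sqrt2d_2\in[1,\sqrt3]$. So every $h\in\mathbb R^n$ has a unique decomposition

$$h=\theta k+td+w,\qquad w_1=w_2=0, \tag{12}$$

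and $|\theta|+|t|\le3(h_1^2+h_2^2)^{1/2}$.

Take $B$ from Lemma 1 with $l=|E|$, omitting it if $E$ is empty. Define

$$Ah=(\sigma t,\,Ww),\qquad Ww=(w_3,\dots,w_{2s+1+M},\,Bw_E).$$

Then $Ak=0$ and $\|Ad\|_2=\sigma$. All column norms lie in $[c,C]$. For the first two columns, this holds because $|\theta|\ge|d_2|/\sqrt3$ when $h=\mathbf e_1$ or $h=\mathbf e_2$. By Lemma 1(b), every $\xi\in\mathbb R^m$ can be written as

$$\xi=A(td+w),\qquad|t|\le\|\xi\|_2/\sigma,\qquad\|w\|_1\le C\sqrt M\|\xi\|_2 . \tag{13}$$

Now let $x$ solve (1) or (2), so that $x$ minimizes $F$ among all vectors with the same image under $A$. Let $z$ have at most $s$ nonzero entries in $E$, and decompose $x-z$ as in (12). Then

$$\|w\|_1\le C\sqrt M\,\|Ww\|_2 . \tag{14}$$

To see this, put $h=w_E$ and choose $h'$ supported in $E$ with $Bh'=Bh$ and $\|h'\|_1\le C\|Bh\|_2$. Since $x-h$ agrees with $z$ on $E$,

$$F(x-h)+\|h\|_1-(2\sqrt s+1)\|h\|_2\le F(x)\le F(x-h+h')\le F(x-h)+C\|Bh\|_2 .$$

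Lemma 1(a) now gives $\|h\|_1\le C\|Bh\|_2$. The Cauchy–Schwarz inequality bounds the other coordinates of $w$, and (14) follows.

*Step 4. The restricted model is stable.* We show that $R_s(A)\le C/\sigma$ if $K$ is large.

Let $(x_0,y,\epsilon)$ be admissible and let $\hat x$ solve (1). Write $\hat x-x_0=\theta k+td+w$ as in (12), and put $\bar\epsilon=\sqrt M\epsilon$. Since $\|A(\hat x-x_0)\|_2\le2\epsilon$, (14) and (10) give

$$|t|\le2\epsilon/\sigma,\qquad\|w\|_1\le C\bar\epsilon,\qquad\bar\epsilon\le\alpha\epsilon/\sigma . \tag{15}$$

It remains to prove $|\theta|\le C\epsilon/\sigma$. If $\theta\ne0$, divide $x_0,y,\hat x$ by $\theta$ and $\epsilon$ by $|\theta|$. We may then assume $\theta=1$, and we must show $\epsilon\ge c\sigma$.

Suppose first that $\operatorname{supp}(x_0)\ne S$. By (3), (6) and (15),

$$F(x_0)\ge F(\hat x)\ge F(x_0)+\frac1{12a^2}-\frac{5\gamma}4-\frac{C\epsilon}\sigma .$$

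For large $K$ this gives $\epsilon\ge c\sigma$.

Suppose next that $\operatorname{supp}(x_0)=S$. The vector $z=x_0+td$ is supported in $S$, and $\hat x=z+k+w$ has the same image as $z+w$. Therefore

$$F(z+k)-C\bar\epsilon\le F(\hat x)\le F(z+w)\le F(z)+C\bar\epsilon .$$

Combining this with (5) and (11), we get

$$\gamma\le C\bar\epsilon,\qquad\alpha\min\{1,\|z-p\|_2\}\le C\bar\epsilon,\qquad F(\hat x)\ge F(z)-C\bar\epsilon . \tag{16}$$

Assume that $\epsilon\le c_0\sigma$, where $c_0\le1/8$ is a sufficiently small constant depending only on $s$. Then (15) and (16) give $\|z-p\|_2\le1/4$, and (8) and (16) give $|\ell(z)|\le C\bar\epsilon$.

By (13), write $y-A\hat x=A(\tilde td+\tilde w)$ with $|\tilde t|\le\epsilon/\sigma$ and $\|\tilde w\|_1\le C\bar\epsilon$. Choose the sign in $t'=\tilde t\pm\epsilon/\sigma$ so that $\epsilon/\sigma\le|t'|\le2\epsilon/\sigma\le1/4$. The vector $z+t'd+w+\tilde w$ has residual exactly $\epsilon$, so it is feasible for (1). By (3), (7) and (8),

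$$F(\hat x)\le F(z+t'd)+C\bar\epsilon\le F(z)+C\bar\epsilon-c\,\frac{\alpha\epsilon^2}{\sigma^2} .$$

Since $\alpha\epsilon^2/\sigma^2=K\bar\epsilon^2/\gamma$, comparison with the last inequality of (16) gives $K\bar\epsilon\le C\gamma$. The first inequality of (16) then gives $K\le C$, which is false for large $K$. Hence $\epsilon>c_0\sigma$.

*Step 5. The unrestricted model fails.* Let $y=A(p+g+f)$, where $g$ is supported in $H$, $f$ is supported in $S\cup T$, and

$$\Phi:=\|g+\gamma\zeta\|_1-\|g\|_1+\|g\|_2^2+2\|f\|_1\le\frac\gamma{20} . \tag{17}$$

We show that, for large $K$, no solution of (2) lies within distance $r_0$ of $p$, whatever the value of $\lambda$.

Suppose that $x$ is such a solution. Decompose $x-(p+g+f)=\theta k+td+w$ as in (12), so that

$$\|Ax-y\|_2^2=\sigma^2t^2+\|Ww\|_2^2 .$$

Since $\Phi\ge-\gamma+2\|f\|_1$, we have $\|f\|_1\le\gamma$. For $K\ge1/r_0$ it follows that $|\theta|+|t|\le6r_0\le1/50$.

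The vector $p+td+\theta v$ vanishes on $H$, and its second coordinate exceeds $1/2$. Also $F(p+td+\theta v)\ge F(p+td)$, by (5) and homogeneity. Using (3), (4) and (7), we obtain

$$F(x)\ge F(p)-\alpha t^2G(p,t)+\|g\|_1-\|g\|_2^2-\frac\gamma{40}-\|f\|_1-\|w\|_1 .$$

Compare $x$ with

$$x'=p+g+f+k=(q-\gamma\bar q)+(g+\gamma\zeta)+f,$$

which satisfies $Ax'=y$. We have $F(q-\gamma\bar q)=F(q)-\gamma(1-\alpha/a)/4\le F(p)-\gamma/10$. Hence

$$F(x')\le F(p)-\frac\gamma{10}+\|g+\gamma\zeta\|_1+\|f\|_1 .$$

Subtracting, and using (14) and (17), we get

$$F(x)-F(x')\ge\frac\gamma{40}-\alpha t^2G(p,t)-C\sqrt M\|Ww\|_2 . \tag{18}$$

If $\lambda=\infty$, then $t=0$ and $Ww=0$, so (18) contradicts the minimality of $x$.

If $\lambda<\infty$, then (7) gives, for $|\rho|\le1/4$,

$$0\le J_\lambda(x+\rho d)-J_\lambda(x)=\rho\big(\ell(x)+\lambda\langle Ax-y,Ad\rangle\big)+\rho^2\Big(\frac{\lambda\sigma^2}2-\alpha G(x,\rho)\Big).$$

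Letting $\rho\to0$ from both sides shows that the coefficient of $\rho$ vanishes. Taking $\rho=-1/4$ and using (8) and (9), we find

$$\frac{\lambda\sigma^2}2\ge\alpha G(x,-1/4)\ge\alpha G(p,t)\ge c\alpha .$$

In particular $M/\lambda\le C\gamma/K$. Adding the residual term to (18) now yields

$$J_\lambda(x)-J_\lambda(x')\ge\frac\gamma{40}+\frac\lambda2\|Ww\|_2^2-C\sqrt M\|Ww\|_2\ge\frac\gamma{40}-\frac{CM}\lambda\ge\gamma\Big(\frac1{40}-\frac CK\Big).$$

This is positive for large $K$, again a contradiction.

*Step 6. Choice of parameters.* Fix $K$ large enough for Steps 4 and 5. Take $M=1$, $f=0$ and $g=-\gamma\zeta$. Then $\Phi=\gamma^2-\gamma<0$ and $\|y-Ap\|_2=\gamma=K\sigma^2/\alpha$.

Let $C_1$ bound the column norms of $A$, and let $R_s(A)\le C_2/\sigma$, where $C_1,C_2$ depend only on $s$. Set $\sigma=C_1C_2/R$. Condition (10) holds for $R\ge KC_1C_2/\alpha$.

Finally, replace $A$ by $A/C_1$ and $y$ by $y/(aC_1)$, and put $x_0=p/a$. This multiplies $R_s(A)$ by $C_1$, which gives (a). It divides the solutions of (2) by $a$ after a rescaling of $\lambda$, which gives (b). The matrix has $2s+1$ rows in addition to those of $B$, so the bound on $m$ follows from Lemma 1. $\square$

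**Remark 1** *The same example defeats the model $F(x)+\mu\|Ax-y\|_2^\kappa$ for all $\mu>0$ and $0<\kappa\le2$, including the square-root model $\kappa=1$. Indeed, $\xi\mapsto\xi^{\kappa/2}$ lies below its tangents. So a global minimizer with residual $r>0$ solves (2) with $\lambda=\mu\kappa r^{\kappa-2}$, and one with $r=0$ solves (2) with $\lambda=\infty$.*

**Remark 2** *The first two columns of our matrix are nearly parallel, so the example does not conflict with the RIP bounds in [6, 7]. It belongs to the coherent setting that motivated ℓ₁₋₂-minimization.*

## 4 Selection of parameter λ

We first show that $\lambda$ can always be selected so that the loss has no larger order than in Theorem 1. We then show that a loss can persist under Gaussian noise.

### 4.1 A doubling algorithm

Let $L>0$ satisfy $\|Ax\|_2\le L\|x\|_2$ for all $(s+1)$-sparse $x$, and put

$$\lambda_0=\frac{\sqrt{s+1}-1}{L\epsilon}.$$

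The rule below is a variant of the sequential discrepancy principle [14]. It returns the solution that precedes the one passing the residual test, and it does not use $R_s(A)$.

**Algorithm 1:**

```
Input: A, y, ε, λ = λ0
x = any solution of (2) with parameter λ
LOOP
    x' = any solution of (2) with parameter 2λ
    IF ‖Ax' − y‖₂ ≤ 2ε
        BREAK
    ENDIF
    λ = 2λ;  x = x'
ENDLOOP
Output: x* = x
```

**Theorem 2** *Let $0\le\alpha\le1$, $1\le s<n$ and $R_s(A)\le R<\infty$, and let $(x_0,y,\epsilon)$ be admissible.*

*(a) For $0<\lambda\le\lambda_0$, every solution of (2) satisfies*

$$\|x^*-x_0\|_2\le2R\epsilon+\frac{2\sqrt s\,R^2}\lambda .$$

*At $\lambda=\lambda_0$ this is at most $(2R+5LR^2)\epsilon$.*

*(b) Algorithm 1 stops, and its output satisfies*

$$\|x^*-x_0\|_2\le\Big(18R+\frac{6\alpha LR^2}{\sqrt{s+1}-1}\Big)\epsilon .$$

**Proof:** Let $x^*$ solve (2) and put $r=\|Ax^*-y\|_2$. It is standard that $x^*$ solves (1) with tolerance $r$ (see [10]), since a feasible vector with smaller $F$ would have smaller $J_\lambda$. Hence

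$$\|x^*-x_0\|_2\le Rr\qquad\text{if }r\ge\epsilon . \tag{19}$$

Now let $r<\epsilon$ and $\lambda\le\lambda_0$. We bound the support of $x^*$ through the optimality condition, as is done for the Lasso [15]. If $\operatorname{supp}(x^*)$ contained a set $Z$ of size $s+1$, then

$$\lambda\big(A^T(y-Ax^*)\big)_Z=\operatorname{sign}(x^*_Z)-\alpha\frac{x^*_Z}{\|x^*\|_2}.$$

Taking norms would give $\lambda Lr\ge\sqrt{s+1}-1=\lambda_0L\epsilon$, a contradiction. So $x^*$ is $s$-sparse and $(x^*,y,\epsilon)$ is admissible. Any solution of (1) is then within $R\epsilon$ of both $x^*$ and $x_0$. Thus

$$\|x^*-x_0\|_2\le2R\epsilon\qquad\text{if }r<\epsilon,\ \lambda\le\lambda_0 . \tag{20}$$

(a) By (20) we may assume $r\ge\epsilon$. With $Z=\operatorname{supp}(x_0)$, monotonicity, (3) and (19) give

$$\frac\lambda2(r^2-\epsilon^2)\le F(x_0)-F(x^*)\le F(x_0)-F(x^*_Z)\le\sqrt s\,Rr .$$

So $r\le\epsilon+2\sqrt sR/\lambda$, and (19) proves the bound. The last assertion follows from $\sqrt s/(\sqrt{s+1}-1)<5/2$.

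(b) In the loop, $\|Ax'-y\|_2^2\le\epsilon^2+F(x_0)/\lambda$, so the algorithm stops. Let $\lambda,x^*,x'$ denote the final values, and put $\eta=2\epsilon$. If $r\le\eta$, then $\lambda=\lambda_0$, and (19) or (20) bounds the error by $2R\epsilon$.

Suppose $r>\eta$. Let $\hat x$ solve (1) with tolerance $\eta$. Then

$$D:=\|x^*-\hat x\|_2\le R(r+\eta),\qquad F(x^*)\le F(\hat x)-\frac\lambda2(r^2-\eta^2).$$

Put $u=\frac34\hat x+\frac14x^*$. We have $\|u\|_2\ge\|\hat x\|_2-D/4$ and $\|u\|_2\ge\|x^*\|_2-3D/4$. Averaging these with weights $3/4$ and $1/4$, and using convexity of the $\ell_1$ norm, we get

$$F(u)\le\frac34F(\hat x)+\frac14F(x^*)+\frac38\alpha D\le F(\hat x)-\frac\lambda8(r^2-\eta^2)+\frac38\alpha D .$$

On the other hand, $x'$ has residual at most $\eta$ and minimizes $J_{2\lambda}$. Therefore

$$F(\hat x)\le F(x')\le J_{2\lambda}(u)\le F(u)+\frac\lambda{16}(3\eta+r)^2 .$$

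Combining the last two displays gives

$$r^2-6\eta r-11\eta^2\le\frac{6\alpha R(r+\eta)}\lambda .$$

Since $r>\eta$, the left side is at least $(r+\eta)(r-9\eta)$. Hence $r\le18\epsilon+6\alpha R/\lambda_0$, and (19) completes the proof. $\square$

**Corollary 1** *Let $s\ge2$, $n\ge2s+2$, $0\le\alpha\le1$ and $R\ge2$. Let $A$ range over all matrices with $n$ nonzero columns of norm at most one and $R_s(A)\le R$. Then*

$$c\,(R+\alpha R^2)\le\sup_AU_s(A)\le18R+21\alpha R^2,$$

*where $c>0$ depends only on $s$.*

**Proof:** The upper bound is Theorem 2(b) with $L=\sqrt{s+1}$.

If $\alpha R\ge C_s$, Theorem 1 gives a matrix with $U_s(A)\ge(c_s/C_s)\alpha R^2$, and $\alpha R^2\ge R$.

Otherwise take $A=(2/R)I$, for which $R_s(A)\le R$. With $y=0$, the only solution of (2) is $0$. The signal $x_0=(R\epsilon/2)\mathbf e_1$ then gives $U_s(A)\ge R/2\ge(R+\alpha R^2)/(2+2C_s)$. $\square$

**Remark 3** *The condition $s\ge2$ is needed. For $s=1$ and $\alpha=1$ we have $F(x_0)=0$, so every solution of (2) has residual at most $\epsilon$. Then (19) and (20) give $U_1(A)\le2R_1(A)$.*

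### 4.2 The size of λ under Gaussian noise

The noise in Theorem 1 has a special direction, whereas the experiments in [6] use random noise. The next theorem shows that random noise can also defeat all values of $\lambda$ at once.

**Theorem 3** *Let $s\ge2$ and $0<\beta<1$. There are constants $c_s>0$ and $C_{s,\beta}$ with the following property. For $0<\alpha\le1$ and $R\ge C_{s,\beta}/\alpha^2$, there exist*

- *an integer $n$ and a matrix $A\in\mathbb R^{(n-1)\times n}$ with column norms in $[c_s,1]$ and $R_s(A)\le R$,*
- *an $s$-sparse unit vector $x_0$ and a number $\nu>0$,*

*such that, for $y=Ax_0+e$ with $e\sim N(0,\nu^2I)$, with probability at least $1-\beta$,*

$$\|e\|_2\le\frac{C_{s,\beta}}{\alpha R^{3/2}}\qquad\text{and}\qquad\|x^*-x_0\|_2\ge c_s$$

*for every $\lambda\in(0,\infty]$ and every solution $x^*$ of (2).*

**Proof:** Use the construction of Section 3 with $E$ empty, so that $m=2s+M=n-1$. For a number $\Lambda\ge1$ to be chosen, put

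$$\sigma=\frac{C_1C_2}R,\qquad M=\Big\lceil\frac{\Lambda^2}\sigma\Big\rceil,\qquad\nu=\frac{\Lambda\gamma}M=\frac{\Lambda K\sigma^2}\alpha .$$

For $\sigma\le1$ we have $\Lambda^2\le M\le2\Lambda^2/\sigma$. So (10) holds once $\alpha^2R$ is large in terms of $s$ and $\Lambda$, and Step 4 applies.

Write $e=A(g+f)$. Here $g$ carries the last $M$ entries of $e$ on $H$. The vector $f$ is $d/\sigma$ times the first entry of $e$, plus the other $2s-1$ entries placed in coordinates $3,\dots,2s+1$. Then

$$\mathbb E\|f\|_1\le\frac{C\nu}\sigma\le\frac{C\gamma}\Lambda,\qquad\mathbb E\|g\|_2^2=\frac{\Lambda^2\gamma^2}M\le\sigma\gamma\le\frac\gamma{\sqrt M}\le\frac\gamma\Lambda .$$

The variables $X_j=|g_j+\gamma/M|-|g_j|$, $j\in H$, are independent, and $|X_j|\le\gamma/M$. By the symmetry of $g_j$,

$$0\le\mathbb EX_j=\mathbb E\max\{\gamma/M-|g_j|,0\}\le\frac{(\gamma/M)^2}\nu .$$

Bounding the mean and the standard deviation of their sum, we get

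$$\mathbb E\Big|\sum_{j\in H}X_j\Big|\le\frac{\gamma^2}{M\nu}+\frac\gamma{\sqrt M}\le\frac{2\gamma}\Lambda .$$

Hence $\mathbb E|\Phi|\le C\gamma/\Lambda$. By Markov's inequality, both (17) and $\|e\|_2\le\nu\sqrt{\Lambda m}$ hold with probability at least $1-C/\Lambda$.

Choose $\Lambda$, depending only on $s$ and $\beta$, so that this probability is at least $1-\beta$. Then $\nu\sqrt{\Lambda m}\le C_{s,\beta}/(\alpha R^{3/2})$. On this event, Step 5 applies to every $\lambda$. Rescaling as in Step 6, with $\nu$ divided by $aC_1$, completes the proof. $\square$

## 5 Conclusion

Stable recovery by the unrestricted ℓ₁₋₂ model holds, with a suitable $\lambda$, for every matrix on which the restricted model is stable. For columns of norm at most one and each fixed $s\ge2$, the worst-case noise amplification changes from $R$ to the order $R+\alpha R^2$, and no choice of $\lambda$ improves this order.

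These results concern global minimizers, and we make no claim about the iterates of the difference-of-convex algorithm used in [6]. The sharp dependence on $s$ remains open, as does the question whether the exponent $3/2$ for Gaussian noise can be raised.
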